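# An Exact Structural Test for Generic Convergence of Hierarchical Overlapping Coordination with Bounded Multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchical overlapping coordination (HOC) solves a design problem by alternating between two decompositions. The decompositions are chosen from a Boolean dependence table, but the known convergence test is numerical and must be applied at the limit of the iteration. We determine exactly when the table alone guarantees convergence for generic data, for twice continuously differentiable convex problems with disjoint sets of linking variables. The criterion is a matching condition in which each nonlinear constraint, in turn, is counted twice. It can be checked in polynomial time. If it holds, then for almost every affine perturbation that respects the table, every run with bounded multipliers has only optimal accumulation points. Convergence is linear if the objective is strongly convex. The multiplier bound cannot be omitted, but an exact penalty enforces it. If the criterion fails, HOC misses the optimum for an open set of convex quadratic data and an open set of starting points, with bounded multipliers.

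## Nomenclature

| | |
|---|---|
| $A,B$ | linking variables of the $\alpha,\beta$ decompositions |
| $E,I$ | equality, inequality constraints |
| $H_\alpha,H_\beta$ | indicator matrices: $H_\alpha x=x_A$, $H_\beta x=x_B$ |
| $J(x)$ | constraint Jacobian (gradients are row vectors) |
| $\mathcal J$ | space of matrices that vanish wherever the table does |
| $K$ | $J$ augmented with $H_\alpha$ and $H_\beta$ |
| $J_S,K_S$ | submatrices formed by the rows in $S$ |
| $N(S)$ | variables that occur in the rows in $S$ |
| $S+r,\ S-r$ | $S\cup\{r\}$, $S\setminus\{r\}$ |
| $\mathcal X$ | affine space defined by the equality constraints |

## I. Introduction

The structure of a system design model usually outlasts its numbers. Loads, targets, and material constants are revised many times, while the list of variables entering each constraint stays the same. A decomposition is computed from that list, and one would like to certify it once. We consider problems of the form

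$$\min f(x)\quad\text{subject to}\quad g_i(x)=0\ (i\in E),\qquad g_i(x)\le 0\ (i\in I)\tag{1}$$

where all functions are convex and $C^2$ on $\mathbb R^n$ and the equality constraints are affine.

HOC originates with Macko and Haimes [1]. Park et al. [2] found a rank test for its convergence under linear constraints. Michelena et al. [3] extended it to Problem (1): a regular accumulation point $x^*$ is optimal if a row basis of $J(x^*)$ remains independent when $H_\alpha$ and $H_\beta$ are appended. Since $x^*$ is unknown, their algorithm tests the starting point, runs HOC, tests the limit, and repartitions if necessary. They also suggest requiring the test at every feasible point, but this fails even for a ball (Sec. VI). In their experiments, repartitioning was never needed.

We ask for which tables and decompositions the test at the limit is generically unnecessary. The answer is that the table must contain no *bridge*, a minimal dependent set of rows joining the two linking sets. Nonlinearity enters in only one way: a bridge may use one nonlinear constraint twice. For runs with bounded multipliers, Sec. III proves that this criterion is sufficient and Sec. IV that it is necessary. Section V gives a polynomial-time test and treats a third decomposition.

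HOC is a block coordinate method with overlapping blocks. The standard convergence theorems for such methods assume a product feasible set [4] or a separable nonsmooth term [5]. Coupled constraints have been handled by choosing working sets freely [6, 7], and special linear programs are known to be solvable coordinatewise [8]. The closest generic result is that of Dorsch et al. [9] for games with shared constraints, in which the players control disjoint variables. There, active shared constraints generically produce continua of Fritz John points. None of these results determines how much overlap between two prescribed blocks removes the false fixed points.

Our use of affine perturbations follows Spingarn and Rockafellar [10], and our use of matchings follows the structural analysis of systems [11]. Doubling one element to test a strict count is familiar from rigidity theory [12].

## II. Hierarchical Overlapping Coordination and Bridges

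The functional dependence table (FDT) assigns to each constraint $i$ the nonempty set $N(i)$ of variables on which it may depend. It also marks each inequality as affine or nonlinear. A decomposition selects linking variables and divides the constraints and the other variables into blocks. Each constraint involves only linking variables and variables of its own block.

We fix two decompositions with disjoint linking sets $A$ and $B$. The objective is *separable*: for each decomposition, it is a sum of terms that involve only linking variables and the variables of one block.

### A. Ordinary and Elastic HOC

Ordinary HOC starts at a feasible point and repeats two steps.

*Step 1.* Solve Problem (1) with $x_A$ held at its current value (Problem $\alpha$).

*Step 2.* Solve Problem (1) with $x_B$ held at its current value (Problem $\beta$).

A run has *bounded multipliers* if every step has Lagrange multipliers and those of the inequalities can be chosen bounded along the run.

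*Elastic HOC* starts anywhere in $\mathcal X$ and applies the same steps to the minimization over $\mathcal X$ of

$$F=f+\rho\sum_{i\in I}\max(g_i,0)$$

where $\rho$ is a positive integer. Its steps split along the same blocks. An ordinary run whose inequality multipliers are at most $\rho$ is also an elastic run. If Problem (1) has a solution with inequality multipliers less than $\rho$, then the minimizers of $F$ are exactly its solutions [13].

Index the rows of $K$ by the disjoint union $E\cup I\cup A\cup B$. For $x\in\mathcal X$, let $\Pi(x)$ be the set of row vectors $u$ such that

$$\nabla f(x)+uK(x)=0$$

and, for $i\in I$, $u_i\in[0,\rho]$, with $u_i=0$ if $g_i(x)<0$ and $u_i=\rho$ if $g_i(x)>0$. Then $x$ solves the elastic Problem $\alpha$ if and only if some $u\in\Pi(x)$ has $u_B=0$. It solves Problem $\beta$ if and only if some $v\in\Pi(x)$ has $v_A=0$. It minimizes $F$ if and only if some member of $\Pi(x)$ vanishes on $A\cup B$.

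A *perturbation* $\pi=(c,p,q)$, with $p\in\mathcal J$, adds $cx$ to $f$ and $p_ix+q_i$ to $g_i$. It preserves convexity, separability, and the FDT. "Almost every" refers to Lebesgue measure on the space of perturbations.

### B. Matchings and Bridges

Put $N(j)=\{j\}$ for a row $j\in A\cup B$. A set of rows is *matchable* if its rows $r$ can be assigned distinct variables from their sets $N(r)$. We assume that $E$ is matchable, since otherwise almost every perturbed problem is infeasible.

Call $J\in\mathcal J$ *generic* if each of its minors is nonzero unless that minor vanishes on all of $\mathcal J$. Generic matrices form an open set of full measure. Independent rows of $K$ are always matchable, and the converse holds when $J$ is generic [11].

A *circuit* is a minimal unmatchable set. A *circuit modulo $E$* is a minimal set $C$, disjoint from $E$, for which $E\cup C$ is unmatchable. A matchable set $T$ is *tight* if $|N(T)|=|T|$. We use three standard facts [11, 14].

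1) If $P\supseteq E$ is matchable and $P+r$ is not, then $P+r$ contains exactly one circuit $C$. It satisfies $|N(C)|=|C|-1$, and $C\setminus E$ is a circuit modulo $E$.

2) If $T_1,T_2$ are tight subsets of a matchable set, then so are their union and intersection, and $N(T_1\cap T_2)=N(T_1)\cap N(T_2)$.

3) Being equal or lying in a common circuit modulo $E$ is an equivalence relation on the rows outside $E$. Its classes are called components.

**Definition 2.1.** A *simple bridge* is a circuit modulo $E$ that meets both $A$ and $B$. Now enlarge the FDT by a copy $i'$ of one nonlinear row $i$. A *doubled bridge* is a circuit modulo $E$ of such an enlarged table that contains $i$ and $i'$ and meets both $A$ and $B$. The decompositions are *bridgeless* if neither kind exists.

By fact 3, if there is no simple bridge, then $I\cup A\cup B$ has a partition

$$G_A\supseteq A,\qquad G_B\supseteq B\tag{2}$$

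such that each circuit modulo $E$ lies in one part.

## III. Convergence Without Bridges

In this section $f$, $g$, and $J(x)$ refer to the perturbed problem. For $u\in\Pi(x)$, define

$$\Phi(u)=E\cup\{i\in I:0<u_i<\rho\}\cup\{j\in A\cup B:u_j\ne0\}$$

Given $u,v\in\Pi(x)$ with $u_B=0$ and $v_A=0$, let $D$ be the support of $u-v$. Obtain $D^\circ$ from $D$ by deleting the rows of $I$ that are not in $\Phi(u)\cap\Phi(v)$.

**Lemma 3.1.** For almost every $\pi$, the following hold for all positive integers $\rho$ and all $x\in\mathcal X$.

a) Every minor formed from affine rows of $J(x)$ is nonzero, unless it vanishes on all of $\mathcal J$.

b) Suppose $\nabla f(x)+\nu J(x)=0$, where for each $i$ either $g_i(x)=0$ or $\nu_i\in\{0,\rho\}$. Then $J(x)$ is generic.

c) Every pair $u,v$ as above satisfies $|N(D)|\le|D^\circ|$.

*Proof.* It suffices to fix $\rho$. Part a excludes the zeros of finitely many nonzero polynomials in $p$.

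Let a superscript $0$ denote unperturbed data. If $g_S(x)=0$, $J(x)=J$, and $\nabla f(x)+uK=0$, then

$$p=J-J^0(x),\qquad q_i=-g_i^0(x)-p_ix\ \ (i\in S),\qquad c=-\nabla f^0(x)-uK\tag{3}$$

Thus $\pi$ is a $C^1$ function of $x$, $J$, $u$, and the $q_i$ with $i\notin S$.

For part b, take $u=(\nu,0,0)$, and fix the active set $S$ and the values of $\nu$ outside $S$. There are finitely many choices. The remaining arguments of Eq. (3) range over a space of the same dimension as the space of perturbations. Those with $J$ nongeneric form a null set, and so does their image.

For part c, fix $D$, $\Phi(u)$, $\Phi(v)$, and the values of $u$ and $v$ outside $\Phi(u)$ and $\Phi(v)$, respectively. Again there are finitely many choices. The constraints in

$$S=(\Phi(u)\cup\Phi(v))\cap(E\cup I)$$

are active. The pair $(u,v)$ has $|S|+|D^\circ|$ free parameters: one for each row of $S$ and one more for each row of $D^\circ$.

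The identity $(u-v)K=0$ imposes one affine equation on each column of $J$ in $N(D)$. Its linear part is nonzero, because otherwise it would say that a nonzero entry of $u-v$ is zero. Hence the triples $(u,v,J)$ lie in a manifold of dimension $|S|+|D^\circ|+\dim\mathcal J-|N(D)|$. If $|N(D)|>|D^\circ|$, the domain of Eq. (3) has smaller dimension than the space of perturbations, and its image is null. $\square$

**Theorem 3.2.** Suppose the decompositions are bridgeless and $\pi$ is as in Lemma 3.1. Then every point that solves both elastic Problems $\alpha$ and $\beta$ minimizes $F$ on $\mathcal X$.

*Proof.* Let $x$ be such a point and write $K=K(x)$. Choose $u\in\Pi(x)$ with $u_B=0$ and $\Phi(u)$ minimal. The rows in $\Phi(u)$ are independent. Indeed, $J_E$ has full row rank by Lemma 3.1a, so a dependency would involve a row outside $E$. Moving $u$ along it would then shrink $\Phi(u)$. Choose $v$ with $v_A=0$ in the same way.

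We have

$$(E\cup D^\circ)\setminus B\subseteq\Phi(u),\qquad (E\cup D^\circ)\setminus A\subseteq\Phi(v)\tag{4}$$

A circuit modulo $E$ inside $D^\circ$ would therefore be a simple bridge. So $E\cup D^\circ$ is matchable, and Lemma 3.1c gives

$$|D^\circ|\le|N(D^\circ)|\le|N(D)|\le|D^\circ|$$

Thus $D^\circ$ is tight and $N(D^\circ)=N(D)$.

*The rows in $D^\circ$ are independent.* Suppose not, and let $T\subseteq D^\circ$ be a minimal tight set with dependent rows. By Eq. (4), $T$ meets both $A$ and $B$.

Let $T'$ be the union of the proper tight subsets of $T$. The rows of each such subset span the coordinate space on its variables. The same is then true of $T'$, which is tight by fact 2. Hence the rows of $T'$ are independent, and $T'\ne T$.

The square block of $K$ with rows $T\setminus T'$ and columns $N(T)\setminus N(T')$ must be singular. It has a perfect matching, because any matching of $T$ maps $T'$ onto $N(T')$. By Lemma 3.1a, after expansion along indicator rows, this block contains a nonlinear row $i$.

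Add a copy $i'$. The set $T+i'$ is unmatchable, so it contains the unique circuit $C$ of $(E\cup D^\circ)+i'$. Since $|N(C)|=|C|-1$, the set $C-i'$ is tight and its variables include $N(i)$. It contains $i$, since otherwise adding $i$ would give an unmatchable subset of $T$. But $i\notin T'$, so $C-i'=T$. Then $C\setminus E$ is a doubled bridge, a contradiction.

*Combining the multipliers.* The rows in $D^\circ$ form a basis of $\mathbb R^{N(D)}$. For each $r\in D\setminus D^\circ$ there is consequently a dependency $w^r$, supported in $D^\circ+r$, with $w^r_r=1$. Moreover,

$$u-v=\sum_{r\in D\setminus D^\circ}(u_r-v_r)w^r\tag{5}$$

If $w^r_k\neq0$, then $D^\circ+r-k$ is independent, so $k$ belongs to the unique circuit in $D^\circ+r$. By fact 1, the support of $w^r$ outside $E$ lies in the same part of partition (2) as $r$.

Let $w'$ be the sum of the terms in Eq. (5) with $r\in G_A$. Then $w'K=0$, and $u-w'$ agrees with $v$ on $G_A$ and with $u$ on $G_B$. It therefore belongs to $\Pi(x)$ and vanishes on $A\cup B$. $\square$

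**Theorem 3.3.** Suppose the decompositions are bridgeless. For almost every $\pi$ and every positive integer $\rho$, each accumulation point of each elastic run minimizes $F$ on $\mathcal X$. If $f$ is strongly convex, every elastic run converges R-linearly to the minimizer.

*Proof.* The first assertion follows from the usual two-block argument [4]. Suppose a subsequence of iterates $x^k$ produced by step 1 tends to $\bar x$; the other case is symmetric. The whole sequence $F(x^k)$ decreases to $F(\bar x)$. For $d\in\ker J_E$,

$$F(x^k+d)\ge F(x^k)\ \text{ if }d_A=0,\qquad F(x^k+d)\ge F(x^{k+1})\ \text{ if }d_B=0$$

In the limit, $\bar x$ solves both problems, and Theorem 3.2 applies.

Let $f$ be strongly convex. The run is bounded and so converges to the unique minimizer $x^*$. Put $e(x)=F(x)-F(x^*)$. Then $|x-x^*|^2\le c_1e(x)$ on $\mathcal X$.

By Lemma 3.1b, $J(x)$ is generic near $x^*$. Associate with each row outside $E$ its function, $g_i$ or $x_j$, on $\mathcal X$. The differentials belonging to $G_A$ have constant rank near $x^*$, as do those belonging to $G_B$. The two spans are independent, because no circuit modulo $E$ meets both parts. Choose functions giving a basis of each span and complete them to a $C^2$ chart. This yields coordinates $(\xi,\eta)$, ranging over a box, in which the functions of $G_A$ depend only on $\xi$ and those of $G_B$ only on $\eta$.

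Let $x$ be a late iterate of step 1 and $x^+$ its successor. For $t\in(0,1]$, define

$$x_t=x+t(x^*-x),\qquad x'=(\xi(x),\eta(x_t)),\qquad x''=(\xi(x_t),\eta(x))$$

Since $x'_A=x_A$ and $x''_B=x_B$, we have $F(x')\ge F(x)$ and $F(x'')\ge F(x^+)$. The penalty terms cancel in the mixed difference, so

$$F(x')+F(x'')-F(x)-F(x_t)\le c_2t^2|x-x^*|^2$$

Convexity gives $e(x_t)\le(1-t)e(x)$. Therefore $e(x^+)\le(1-t+c_1c_2t^2)e(x)$, and a small fixed $t$ gives the rate. $\square$

**Corollary 3.4.** For bridgeless decompositions and almost every $\pi$, every accumulation point of an ordinary run with bounded multipliers solves Problem (1). If $f$ is strongly convex, such a run converges R-linearly.

*Proof.* The run is elastic for some integer $\rho$, and a feasible minimizer of $F$ solves Problem (1). $\square$

## IV. Failure in the Presence of a Bridge

For $J\in\mathcal J$ and $E\subseteq S\subseteq E\cup I$, let $L=\ker J_S$. Let $L_\alpha$ and $L_\beta$ be its subspaces on which $d_A=0$ and $d_B=0$, respectively. The codimension of $L_\alpha+L_\beta$ in $L$ is

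$$\delta(S)=\dim L+\dim(L_\alpha\cap L_\beta)-\dim L_\alpha-\dim L_\beta\tag{6}$$

**Lemma 4.1.** If a bridge exists, then there are $J$, $S$, and a dependency $wK=0$ supported in $S\cup A\cup B$ with the following properties.

a) The rows of $J_S$ and the row $\sigma=w_AH_\alpha$ are independent, and $\delta(S)>0$.

b) $\delta(S-r)=0$ for every $r\in S\cap I$.

c) Either $J$ is generic (the *simple case*), or it differs from a generic matrix only in one nonlinear row $i\in S$ (the *doubled case*). In the doubled case $w_i=1$, and there is a row $h$, supported in $N(i)$ and nonzero on $L$, such that $h$ and the rows of $K_{T-i}$ form a basis of $\mathbb R^{N(T)}$. Here $T$ is the support of $w$.

*Proof.* Let $C$ be a simple bridge if there is one, and a doubled bridge otherwise. Subject to this, choose $C$ with as few inequality rows as possible. Put $S=E\cup(C\cap I)$. Take a generic matrix for the table, enlarged if necessary. Its rows in $E\cup C$ have a unique dependency $w$ up to scale, and $w$ is nonzero throughout $C$.

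In the doubled case, let $\tilde J_i$ and $h$ be the rows $i$ and $i'$. Normalize $w_i=1$ and put $\theta=w_{i'}\neq0$. Replace the two rows by the single row $J_i=\tilde J_i+\theta h$.

Before this replacement, the rows in $(E\cup C)\setminus B$ are independent. This gives the independence in part a and shows that $h$ is nonzero on $L$. The form $\sigma$ vanishes on $L_\alpha$. It equals $-w_BH_\beta$ on $L$, so it also vanishes on $L_\beta$. Hence $\delta(S)>0$. In the doubled case $T+i'$ is a circuit, so $|N(T)|=|T|$, which completes part c.

For part b, suppose $\delta(S-r)>0$, and put $L'=\ker J_{S-r}$. A linear form that vanishes on $L'_\alpha+L'_\beta$ but not on $L'$ has two expressions,

$$\lambda J_{S-r}+sH_\alpha=\mu J_{S-r}+tH_\beta$$

Their difference is a dependency $w'$ for which $w'_AH_\alpha$ is nonzero on $L'$. Write $w'$ as a sum of dependencies with minimal support outside $E$. At least one summand has the same property, so it is nonzero on both $A$ and $B$. Call its support outside $E$ by $C'$. This set has fewer rows of $I$ than $C$.

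If $E\cup C'$ is unmatchable, then $C'$ is a simple bridge, because each proper subset is independent modulo $E$. This contradicts the choice of $C$.

If $E\cup C'$ is matchable, its rows are dependent only because of the replacement. So we are in the doubled case and $i\in C'$. Substituting $J_i=\tilde J_i+\theta h$ gives a dependency of the generic rows $(E\cup C')+i'$. It is unique up to scale and nonzero throughout $C'+i'$. Thus $C'+i'$ is a doubled bridge, again contradicting the choice of $C$. $\square$

Let the columns of $Z$ be a basis of $L$. For positive definite $W$, put $Y_W=Z(Z^TWZ)^{-1}Z^T$. The next lemma lets us build the counterexample with a separable objective.

**Lemma 4.2.** In the doubled case there is a positive definite $W$ such that $x^TWx$ is separable and $hY_W\sigma^T\ne0$.

*Proof.* Let $S_0$ consist of the rows of $S$ that lie in both the $\alpha$ block and the $\beta$ block of $i$. Put $S_1=S\setminus S_0$. A variable outside $A\cup B$ cannot occur in both $S_0$ and $S_1$. Hence

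$$w_{S_1}J_{S_1}=\sigma_1+\sigma_2$$

with $\sigma_1$ supported in $A$ and $\sigma_2$ in $B$. On $\ker J_{S-i}$, the form $\sigma_1$ vanishes whenever $d_A=0$ or $d_B=0$. Since $\delta(S-i)=0$, it vanishes on all of $\ker J_{S-i}$, and so on $L$.

The form $\sigma_0=\sigma+\sigma_1$ thus agrees with $\sigma$ on $L$. It is the part of $-w_{S_0}J_{S_0}$ supported in $A$. Consequently $\ell=h+\sigma_0$ is supported in $N(S_0)$, and $(\ell x)^2$ is separable.

Write $\langle a,b\rangle=aY_{\rm Id}b^T$. If $\langle h,\sigma\rangle\ne0$, take $W={\rm Id}$. Otherwise take $W={\rm Id}+\ell^T\ell$. The Sherman–Morrison formula gives

$$hY_W\sigma^T=-\frac{\langle h,h\rangle\langle\sigma,\sigma\rangle}{1+\langle\ell,\ell\rangle}\ne0\qquad\square$$

Let $\mathcal Q$ be the vector space of all data $(f,g)$ of degree at most two that respect the FDT and have separable $f$.

**Theorem 4.3.** If a bridge exists, then $\mathcal Q$ has a nonempty open subset of convex problems, with $f$ strongly convex, on which HOC fails as follows. Each problem has a nonempty set of feasible starting points, open in $\mathcal X$, from which ordinary HOC has bounded multipliers and

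$$\lim_{k\to\infty} f(x^k)>f_{\min}$$

For large $\rho$, elastic HOC produces the same iterates.

*Proof.* We construct one convex problem and prove the conclusion for all convex data near it. These data include a nonempty open set: add a small positive multiple of $\sum_{j\in N(r)}x_j^2$ to each nonlinear $g_r$. The last assertion follows from the multiplier bound and the uniqueness of each step.

Take $J,S,w$ from Lemma 4.1. Suppose first that $S=E$. Use $f=|x|^2$, $g_E=J_Ex$, and $g_r=J_rx-1$ for $r\in I$. For nearby data $J_E$ remains generic, so $\delta(E)>0$. A run started near the optimum stays in a small sublevel set, where the inequalities are slack. It also stays in $x^0+L_\alpha+L_\beta$. This closed set misses the optimum for an open dense set of such starting points, as required.

Now suppose $S\neq E$. Adding $r\in S\cap I$ to $S-r$ lowers $\dim L$ by one, yet it raises $\delta$ from zero. By Eq. (6), $\delta(S)=1$, and both $\dim L_\alpha$ and $\dim L_\beta$ drop. The rows $J_r$, $r\in S\cap I$, are therefore independent on each of

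$$V_\alpha=\ker J_E\cap\ker H_\alpha,\qquad V_\beta=\ker J_E\cap\ker H_\beta$$

Choose $\nu\in\mathbb R^S$ with $\nu_r>\max(0,w_r)$ for $r\in S\cap I$. Take $W$ from Lemma 4.2, or $W={\rm Id}$ in the simple case. Define

$$f=\tfrac12x^TWx-(\nu J_S+\sigma)x,\qquad g_r=J_rx\ \ (r\in S),\qquad g_r=J_rx-1\ \ (r\notin S)\tag{7}$$

The origin solves Problem $\alpha$ with multiplier $\nu$ and Problem $\beta$ with multiplier $\nu-w_S$.

*1) The iteration map.* At the origin both problems have independent active gradients on $V_\alpha$ and $V_\beta$, positive active multipliers, and a positive definite Hessian. These two subspaces vary smoothly with the data, because $J_E$ is generic. Apply the implicit function theorem to the optimality conditions, as in Ref. 15. For convex data near Eq. (7) and $x\in\mathcal X$ near $0$, each step and its inequality multipliers depend smoothly on $x$ and the data. Each step ends on the manifold

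$$\mathcal M=\{x:g_S(x)=0\}$$

Let $\Psi$ denote step 1 followed by step 2.

For the data (7), $\Psi$ acts on $L$ near $0$ as the product of the $W$-orthogonal projections onto the complements of $L_\alpha$ and $L_\beta$. It fixes the line orthogonal to $L_\alpha+L_\beta$ and is a strict contraction on $L_\alpha+L_\beta$. Consider nearby data and any fixed point of $\Psi$ near $0$. The derivative of $\Psi|_{\mathcal M}$ there has one simple eigenvalue near $1$, and all other eigenvalues lie in a fixed disk of radius less than $1$.

*2) A false fixed point persists.* In the simple case, matrices $J'\in\mathcal J$ near $J$ are generic. Thus $w$ extends smoothly to a dependency $w(J')$ of the augmented matrix $K'$ with the same support.

In the doubled case, first add $\frac{\varepsilon}{2}(hx)^2$ to $g_i$, with $\varepsilon>0$ fixed and small enough for part 1 to apply. By Lemma 4.1c, the conditions

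$$w(J')K'=\Delta(J')h,\qquad w_i(J')=1,\qquad \operatorname{supp}w(J')\subseteq T$$

define $w(J')$ and a scalar $\Delta(J')$ smoothly near $J$.

In both cases put $\sigma(J')=w_A(J')H_\alpha$, and consider the system

$$g_S(x)=0,\qquad \nabla f(x)+\lambda J_S(x)+\tau\,\sigma(J(x))=0,\qquad \Delta(J(x))=0\tag{8}$$

In the simple case, omit the last equation and fix $\tau=1$. For the constructed data, $(x,\lambda,\tau)=(0,\nu,1)$ is a solution. In the simple case its Jacobian is nonsingular, because $W$ is positive definite and $J_S$ has full row rank.

In the doubled case the constructed data give $\sigma(J(x))=\sigma$ and $\Delta(J(x))=\varepsilon hx$. A null vector $(d,\dot\lambda,\dot\tau)$ of the Jacobian therefore satisfies

$$J_Sd=0,\qquad hd=0,\qquad d^TW+\dot\lambda J_S+\dot\tau\sigma=0$$

Hence $d=-\dot\tau Y_W\sigma^T$. Lemma 4.2 forces $\dot\tau=0$, and then $d=0$ and $\dot\lambda=0$.

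Thus Eq. (8) has a solution $(\bar x,\lambda,\tau)$ near $(0,\nu,1)$ for all nearby data. The multipliers $\lambda$ and $\lambda-\tau w_S(J(\bar x))$ are positive on $S\cap I$. They show that $\bar x$ solves both problems, so $\Psi(\bar x)=\bar x$. By Lemma 4.1a, the differential $df$ of $f|_{\mathcal M}$ at $\bar x$ is nonzero. Points of $\mathcal M$ near $\bar x$ are feasible, so $f(\bar x)>f_{\min}$.

*3) The fixed point traps an open set.* On $\mathcal M$ near $\bar x$ we have $f\circ\Psi\le f$, with equality at $\bar x$. Hence $df\circ D\Psi=df$. The distinguished eigenvalue in part 1 is therefore exactly $1$, and $\ker df$ carries the others.

Choose coordinates $(t,\zeta)$ on $\mathcal M$, centered at $\bar x$, with $t=f-f(\bar x)$ and $D\Psi=\operatorname{diag}(1,\Lambda)$. Choose a norm with $\|\Lambda\|<1$. On

$$\Omega=\{(t,\zeta):\|\zeta\|<t<t_0\}$$

the image $(t',\zeta')$ under $\Psi$ satisfies

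$$t-O(t^2)\le t'\le t,\qquad \|\zeta'\|\le\|\Lambda\|t+O(t^2)$$

For small $t_0$, it follows that $\Psi(\Omega)\subseteq\Omega$. A run that enters $\Omega$ has bounded multipliers and keeps $f(x^k)>f(\bar x)$ forever.

Finally, $\Psi^{-1}(\Omega)$ is open in $\mathcal X$ and contains $\Omega$. The active gradients on $\Omega$ are independent, so $\Psi^{-1}(\Omega)$ also contains points at which every inequality is strict. These form the required set of starting points. $\square$

Corollary 3.4 and Theorem 4.3 together give the exact criterion.

**Corollary 4.4.** For an FDT and two decompositions as in Sec. II, the following are equivalent.

1) The decompositions are bridgeless.

2) For every Problem (1) with this FDT and a separable, strongly convex objective, and for almost every perturbation, every ordinary run with bounded multipliers converges to the solution.

## V. Testing and Extending the Decompositions

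### A. Bridge Test

The test uses no function evaluations.

*Step 1.* Extend a matching of $E$ by augmenting paths to a maximum matching of the rows of $K$.

*Step 2.* For each unmatched row, collect that row and those reachable from it by alternating paths. This set is its fundamental circuit. Delete $E$ from these sets and merge any that intersect.

*Step 3.* If a merged set meets both $A$ and $B$, report a bridge.

*Step 4.* Repeat steps 1–3 with each nonlinear row doubled in turn.

The test is correct because the fundamental circuits of one basis determine the components of a matroid [14]. A circuit that meets $A$ and $B$ but omits $i$ or $i'$ gives a simple bridge, after exchanging the two copies if necessary. If the table of $K$ has $m$ rows and $s$ nonzero entries, the test takes $O(m^2s)$ operations.

**Remark 5.1.** Suppose every nonempty set of constraints involves more variables outside $A\cup B$ than it has members. By Hall's theorem every enlarged table is then matchable, so the decompositions are bridgeless.

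### B. A Third Decomposition

With two decompositions, full row rank of $K$ at one point does not exclude a doubled bridge. With three, full rank at one point is generically enough.

**Theorem 5.2.** Consider three decompositions with pairwise disjoint linking sets, and let $f$ be strongly convex. Suppose that $J$, augmented with all three indicator matrices, has full row rank at some point. Then, for almost every $\pi$ and every positive integer $\rho$, each cyclic elastic run converges to the minimizer of $F$.

*Proof.* By strong convexity, the run is bounded and its steps tend to zero. An accumulation point $x$ therefore solves all three problems. Let $u^1,u^2,u^3$ be their multipliers, extended by zeros to all rows, and let $D_{kl}$ be the support of $u^k-u^l$.

The set of all rows is matchable. Lemma 3.1c, applied to each pair, shows that each $D_{kl}$ is tight. By fact 2, $D_0=\bigcap D_{kl}$ is tight and $N(D_0)=\bigcap N(D_{kl})$.

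On a row of $D_0$ all three multipliers differ, so that row is an active constraint. Apply Sard's theorem to the square system $g_{D_0}=0$, for each of the finitely many possible sets $D_0$. For almost every $\pi$, the rows of $J_{D_0}(x)$ then span $\mathbb R^{N(D_0)}$.

Outside $D_0$, let $\nu$ be the majority value of $u^1,u^2,u^3$. It vanishes on all indicator rows. A column outside $N(D_0)$ lies outside some $N(D_{kl})$, and $\nu=u^k$ on every row meeting that column. Thus $\nabla f+\nu J$ vanishes outside $N(D_0)$. Choose $\nu$ on $D_0$ to make it vanish on $N(D_0)$ as well.

By Lemma 3.1b, $J(x)$ is generic. The augmented matrix therefore has full row rank at $x$, and $u^1=u^2=u^3$. This common multiplier vanishes on all indicator rows, so $x$ is the unique minimizer of $F$. $\square$

## VI. Example Problems

In these examples $a$ and $b$ are the scalar linking variables of the two decompositions.

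### A. Amount of Overlap

Consider one nonlinear constraint $g(a,b,z_1,\dots,z_d)\le0$.

| $d$ | Bridge | Runs with bounded multipliers, $f$ strongly convex |
|---|---|---|
| $0$ | simple | fail for open sets of data and starting points |
| $1$ | doubled | fail for open sets of data and starting points |
| $\ge2$ | none | converge linearly for almost every perturbation |

The rank test of Ref. 3 cannot separate the last two cases in advance. For $d=1$ and a generic quadratic $g$, it holds off a hyperplane, and hence at almost all of the bad starting points. For the unit ball with any $d$, it fails on the circle $z=0$, $a^2+b^2=1$.

If bounds on $a$ and $b$ are added, the rank test fails at every point. For $d\ge2$ the decompositions nevertheless remain bridgeless.

Only one row may be doubled at a time. Two nonlinear constraints on $(a,b,z_1,z_2,z_3)$ are bridgeless by Remark 5.1, although doubling both would create a circuit meeting $A$ and $B$.

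### B. Need for the Multiplier Bound

Let $z,z'\in\mathbb R^2$, and minimize $(a-1)^2+(b-1)^2+|z|^2+|z'|^2$ subject to

$$|z|^2\le2a-b,\qquad |z'|^2\le2b-a$$

The decompositions are bridgeless by Remark 5.1. At the origin, however, fixing either $a$ or $b$ leaves a single feasible point, so ordinary HOC cannot move. Completing the squares shows that such a nonoptimal corner survives every small perturbation. The multiplier hypothesis in Corollary 3.4 therefore cannot be dropped.

For almost every small perturbation, elastic HOC with large $\rho$ leaves this corner and converges to the solution. We have not determined whether, for bridgeless decompositions and generic data, ordinary runs with unbounded multipliers can fail from an open set of starting points.

## VII. Conclusions

For smooth convex problems and two decompositions with disjoint linking sets, the dependence table decides whether HOC with bounded multipliers generically reaches the optimum. The only obstruction is a bridge, in which at most one nonlinear constraint is counted twice. Without a bridge, and for almost every perturbation, such runs need neither a rank test at the limit nor repartitioning. With a bridge, there are problems on which failure survives all small changes in the data and the starting point. Because the test needs only bipartite matchings, it can be applied during model partitioning, before any analysis is run.
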